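# Strategic Segregation at the Cutoff in Fair Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Candidates from groups of known sizes compete for $k$ of $n$ spots by exerting effort, and the groups differ in how much they value selection. Celis, Huang, Sohoni and Vishnoi described the large-$n$ limit of this contest by one threshold policy shared by all groups. We study its exact equilibria, when candidates have no initial ability, and find effects that this limit hides.

First, the two-group contest has a unique equilibrium for every $n$ and $k$, and a group's ranks improve with its valuations. Second, for any number of groups, we compute the limiting policies near the threshold and the probability that the last spot goes to each group. These undergo a phase transition: a group whose selection rate is below an explicit level is absent from $\Omega(n)$ consecutive ranks on both sides of the cutoff, although it wins a constant fraction of the spots. Third, we determine the limiting order of all selected candidates. It follows an index rule and, in general, is not the order of their valuations.

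## 1 Introduction

An entrance examination produces a ranked list as well as an admitted class. The list determines who receives the last offer and who is called if more spots open. The candidates near the cutoff are also the ones on whom outcome tests and regression-discontinuity studies rely.

Celis, Huang, Sohoni and Vishnoi [4] model such a selection as an all-pay contest between two groups of fixed sizes, one of which expects less from being selected. They construct approximate equilibria that converge to a common threshold policy, and use it to quantify underrepresentation. They solve the finite two-group contest exactly only in a two-agent example, and study larger ones by simulation. Under the threshold policy, selected agents with no initial ability all tie, so it says nothing about their order.

The natural guess is that agents are ranked by valuation. This holds when each agent's group is drawn at random [8], and it seems that fixing the group sizes should not matter in a large population. We show that it does. Our question is: *what is the exact equilibrium of a group-blind contest, and whom does it place at the cutoff?*

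**Our contributions.**

1. **Uniqueness in every finite contest.** With two groups, the Nash equilibrium is unique for all group sizes and all numbers of spots, and it is monotone in the valuation distributions (Theorem 4.1).
2. **A phase transition at the cutoff.** For any number of groups, we give the limiting policies and the group composition of the cutoff in closed form. Past a sharp threshold, a group vanishes from a linear number of ranks around the cutoff (Theorem 4.2).
3. **The limiting ranking.** In every equilibrium, the order of the selected agents converges to the unique solution of an index rule (Theorem 4.3).
4. **Consequences for interventions.** The truncated normal example of [4] lies in the segregated phase. There, about 19% of a small announced expansion goes to the disadvantaged group. If the same spots are filled from the waiting list, the group receives none (Section 5).

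## 2 Related work

*Asymmetric all-pay auctions.* For two bidders with private values, existence and uniqueness are due to Amann and Leininger [1]. Ding [7] recently gave an explicit solution and comparative statics for arbitrary distributions. With more bidders, Parreiras and Rubinchik [17] showed that equilibria can involve drop-out and discontinuous, all-or-nothing bidding; see also Kirkegaard [11]. Such gaps obstruct the differential-equation proof of uniqueness. Our proof allows arbitrary gaps, and Theorem 4.2 identifies when they open at the cutoff of a large contest. Existence is known in great generality [16], and Chawla and Hartline [5] rule out asymmetric play by identical agents. We include short proofs of these two facts, following [2] and [5]. Our uniqueness proof adapts the crossing argument of [5] to compare two different equilibria.

*Large contests and auctions.* Olszewski and Siegel [15] and Bodoh-Creed and Hickman [3] approximate large contests by continuum models. Swinkels [19] and Hartline, Shah and vonAllmen [10] prove asymptotic efficiency of large auctions. These results concern the outcomes of all but a vanishing fraction of agents. They do not identify the marginal winner or order the winners of identical prizes.

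*Strategic selection.* Emelianov, Gast and Loiseau [9] and Liu, Garg and Borgs [12] study fairness with a continuum of candidates. In [12], effort preserves the underlying ranking of rewards. Elkind, Ghosh and Goldberg [8] study finite contests with independently drawn groups. The effects found here require group sizes to be known.

*Pivotal probabilities.* We compare rare pivotal events by exponential tilting, a method familiar from large voting games [14]. Its combination with Darroch's theorem [6] appears in Pitman [18].

## 3 Model and metrics

There are $n$ agents and $k=cn$ spots, where $1\le k\le n-1$. Group $G_\ell$, for $\ell=1,\dots,m$, has $\alpha_\ell n\ge1$ members, and these sizes are common knowledge. Valuations are private and independent. In $G_\ell$ they have CDF $F_\ell$ and a density $p_\ell$ that is supported on a compact interval $\Omega_\ell\subseteq[0,\bar v]$ and positive in its interior. Thus
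$$V_\ell(\xi):=F_\ell^{-1}(1-\xi)$$
is continuous and strictly decreasing on $[0,1]$. The bias model of [4] is $m=2$ and $V_2=\rho V_1$.

Each agent chooses a nonnegative effort and pays it. The $k$ highest efforts are selected, with ties broken uniformly, and a selected agent receives its valuation. Initial abilities are zero, as in the metric analysis and calibration of [4, Section 5].

A *Nash equilibrium* (NE) is a profile of possibly randomized policies in which almost every valuation of every agent best responds. We identify policies that agree almost everywhere, and we do not assume symmetry.

**Metrics.** Fix an NE, and let $E$ be the effort of a uniformly random agent. An agent with effort $a$ receives the *position*
$$\Pr[E>a]+\omega\Pr[E=a],$$
where $\omega$ is an independent uniform variable on $[0,1]$. Sorting by increasing position ranks the agents by effort with uniform tie-breaking. The position of a random agent is uniform on $[0,1]$, and effort is almost surely a nonincreasing function $e(\cdot)$ of position.

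Let $x_i(\tau)$ be the probability that agent $i$ has position at most $\tau$. Then $\sum_i x_i(\tau)=n\tau$. We will see that $x_i$ depends only on the group of $i$.

**Definition 3.1 (Ranking curve).** A *curve* is a coordinatewise nondecreasing map $\tau\mapsto x(\tau)\in[0,1]^m$ with $\sum_\ell\alpha_\ell x_\ell(\tau)=\tau$. Group $\ell$ is *active* at $\tau$ if $x_\ell$ is not constant on any neighborhood of $\tau$, and likewise for an individual agent. The curve induced by an NE is its *ranking curve*.

Each $x_\ell$ is $1/\alpha_\ell$-Lipschitz, and at every $\tau$ some group is active. By Hoeffding's inequality, with high probability the top $\tau n$ agents include $\alpha_\ell x_\ell(\tau)n+O(\sqrt{n\log n})$ members of $G_\ell$, simultaneously for all $\tau$.

## 4 Theoretical results: exact equilibria and their behavior for large $n$

**Theorem 4.1 (The finite contest).** *For all group sizes and all $k$:*

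*(a) An NE exists. In every NE, the members of $G_\ell$ use a common deterministic nondecreasing policy $A_\ell$.*

*(b) If $m=2$, the NE is unique.*

*(c) If $m=2$ and valuations change to $\tilde V_1\le V_1$ and $\tilde V_2\ge V_2$, then $\tilde x_2\ge x_2$. For every $r$, the number of members of $G_2$ among the top $r$ agents weakly increases in stochastic order. In particular, it is stochastically nondecreasing in $\rho$.*

Now fix $m$, $c$, the $\alpha_\ell$ and the $p_\ell$. Let $n\to\infty$ through values for which all sizes are integers. As in [4], let $t$ solve $\sum_\ell\alpha_\ell F_\ell(t)=1-c$.

For the next two theorems, assume that $t$ is interior to every $\Omega_\ell$, so that every group has both winners and losers. Assume also that each $p_\ell$ is continuous at $t$. Put
$$x_\ell^*:=1-F_\ell(t),\qquad f_\ell:=p_\ell(t),\qquad \sigma^2:=\sum_\ell\alpha_\ell x_\ell^*(1-x_\ell^*).$$
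Here $x_\ell^*$ is the selection rate of $G_\ell$ under the threshold policy. Define the *critical rate* $\theta\in\mathbb R$ as the unique solution of
$$\sum_\ell\alpha_\ell\,t f_\ell\,(x_\ell^*-\theta)_+=\sigma^2,\tag{1}$$
and set $\beta_\ell:=tf_\ell(x_\ell^*-\theta)_+/\sigma^2$. Then $\sum_\ell\alpha_\ell\beta_\ell=1$. Let $\Phi$ be the standard normal CDF.

**Theorem 4.2 (The cutoff and its phase transition).** *The following hold along every sequence of NEs.*

*(a) For every real $\zeta\ne0$,*
$$A_\ell\Big(t+\frac{\zeta}{\sqrt n}\Big)\longrightarrow
\begin{cases}t\,\Phi\Big(\dfrac{\sigma\zeta}{t(x_\ell^*-\theta)}\Big)&\text{if }x_\ell^*>\theta,\\[2mm] t\,\mathbb I(\zeta>0)&\text{if }x_\ell^*\le\theta.\end{cases}$$

*(b) The agent of rank $k$ belongs to $G_\ell$ with probability tending to $\alpha_\ell\beta_\ell$.*

*(c) Suppose $x_\ell^*<\theta$. There are $\delta,\gamma>0$ such that, for all large $n$, with probability at least $1-\exp(-\gamma n)$ no member of $G_\ell$ has a rank in $[k-\delta n,k+\delta n]$. Moreover, every effort in $G_\ell$ is within $\exp(-\gamma n)$ of either $0$ or the maximal effort $e(0)$, and $e(0)\to t$.*

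To describe the ranks farther from the cutoff, let
$$\pi(\xi,\lambda):=\frac{\lambda\xi}{1+(\lambda-1)\xi},$$
which multiplies the odds of $\xi$ by $\lambda$. Call $x\in[0,1]^m$ *regular* if
$$\sum_{\ell:\,x_\ell=1}\alpha_\ell<c<\sum_{\ell:\,x_\ell>0}\alpha_\ell.$$
Regular points form a relatively open set. On it, the equation $\sum_\ell\alpha_\ell\pi(x_\ell,\lambda)=c$ has a unique solution $\lambda(x)\in(0,\infty)$, which is continuous in $x$. Define the *index* of group $\ell$ by
$$I_\ell(x):=\frac{V_\ell(x_\ell)}{D_\ell(x)},\qquad\text{where } D_\ell(x):=1+(\lambda(x)-1)x_\ell .$$

**Theorem 4.3 (The limiting ranking).** *There is exactly one curve $x$ on $[0,c]$ such that:*

1. *$x(c)=x^*$, and $x(\tau)$ is regular for all $\tau>0$;*
2. *whenever group $\ell$ is active at $\tau\in(0,c)$, we have $I_\ell(x(\tau))\le I_j(x(\tau))$ for all $j$ with $x_j(\tau)>0$.*

*Along every sequence of NEs, the ranking curves converge to this curve uniformly on $[0,c]$.*

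Thus the list is filled from the cutoff upward, always from a group of smallest index. Ranking by valuation is the same rule with $D_\ell$ replaced by $1$.

**Key ideas in the proofs.** Compared with an advantaged agent, a disadvantaged agent faces one more strong rival and one fewer weak rival. This changes its chance of selection by only $O(n^{-1/2})$. However, the valuations of agents near the cutoff also differ by only $O(n^{-1/2})$. The extra strong rival makes effort more useful above the cutoff and less useful below it, so the disadvantaged policy is steeper. At the critical rate it becomes vertical.

To make this rigorous in the presence of gaps, we replace first-order conditions by an integral identity (Lemma 6.1). Applied between two meeting points of ranking curves, it gives uniqueness. Tested against a comparison curve, it gives a variational inequality that determines the limit near the cutoff (Lemma 7.1). Farther away, an agent's outcome changes only on a rare event, and the factors $D_\ell$ measure how its probability depends on the agent's group (Lemma 7.2).

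## 5 Analysis: phases and intervention design

Let $m=2$ and $x_1^*>x_2^*$. Define
$$\bar s:=\frac{\alpha_2f_2}{\alpha_1f_1+\alpha_2f_2},\qquad \kappa:=\frac{\alpha_1tf_1(x_1^*-x_2^*)}{\sigma^2}.$$
If agents were ranked by valuation, the last spot would go to $G_2$ with probability tending to $\bar s$.

**Proposition 5.1 (Two groups).** *In the unique NE, the last spot goes to $G_2$ with probability tending to $\bar s\,(1-\kappa)_+$. If $\kappa>1$, then Theorem 4.2(c) applies to $G_2$.*

*Proof.* The left side of (1) equals $\kappa\sigma^2$ at $\theta=x_2^*$. Hence $x_2^*<\theta$ if and only if $\kappa>1$. If $\kappa\le1$, then (1) reads $t(\alpha_1f_1+\alpha_2f_2)(x_2^*-\theta)=(1-\kappa)\sigma^2$, which gives $\alpha_2\beta_2=\bar s(1-\kappa)$. ∎

So the group with the lower selection rate is always scarcer at the cutoff than its valuations predict.

*When segregation occurs.* Adding a constant to all valuations raises $t$ and leaves $x^*$, $f_\ell$ and $\sigma$ unchanged. Hence any disparity in selection rates gives $\kappa>1$ once the stakes are high enough. For an exact example, take $F_1(v)=v^2$ on $[0,1]$, $\rho^2=5/9$, equal groups and $c=3/10$. Then $x^*=(1/2,1/10)$ and $\kappa=20/17$.

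The truncated normal example of [4, Appendix D.2] has location parameters $0.5$ and $0.4$, scale $0.1$, equal groups and $c=0.1$. Numerically, $t\approx0.594$, $x^*\approx(0.174,0.026)$, $\bar s\approx0.19$ and $\kappa\approx1.33$.

**Proposition 5.2 (Uniform densities).** *Let $p_\ell$ be uniform on $[0,\rho_\ell]$, with $t<\min_\ell\rho_\ell$. Then $\theta=0$ and $\beta_\ell=x_\ell^*(1-x_\ell^*)/\sigma^2$. Along the limiting ranking curve, the odds $x_\ell/(1-x_\ell)$ of any two groups have a constant ratio.*

*Proof.* Here $tf_\ell=1-x_\ell^*$, so $\theta=0$ solves (1). On the curve $x_\ell=\pi(x_\ell^*,1/\lambda)$, $\lambda\ge1$, we have $\lambda(x)=\lambda$ and $I_\ell=\rho_\ell(1-\pi(x_\ell,\lambda))=t$ for all $\ell$. It is therefore the curve of Theorem 4.3. ∎

For the JEE calibration of [4], $(\rho,c,\alpha_2)=(0.882,0.268,0.228)$, the limiting shares of the disadvantaged group are as follows.

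| | At the top | At the cutoff |
|---|---|---|
| Ranking by valuation | 0% | 25.1% |
| Exact equilibrium | 14.9% | 18.4% |

The simulations in [4, Appendix C] suggested that the policy of $G_2$ lies below that of $G_1$ for large $n$. Theorem 4.2(a) shows that the exact policies cross.

*Announced expansion versus a waiting list.* Raising $c$ is one of the two main interventions in [4]. If the increase is announced before efforts are chosen, the marginal share of $G_2$ in the new spots is $d(\alpha_2x_2^*)/dc=\bar s$. Suppose instead that unanticipated spots are filled from the existing list. When $\kappa>1$, with high probability the first $\delta n$ of them all go to $G_1$, and the expansion lowers the representation ratio.

## 6 Proof of Theorem 4.1: the finite contest

### 6.1 An integral form of the equilibrium conditions

Fix an NE. For an agent $i$, write $V_i$ for the function $V_\ell$ of its group. Let $L_i(\tau)$ be the probability that at least $k$ other agents have position at most $\tau$. This is the probability that $i$ is rejected at position $\tau$. It is Lipschitz and nondecreasing, with $L_i(0)=0$ and $L_i(1)=1$. Put
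$$s_i(\xi):=\min\{s:x_i(s)=\xi\},\qquad K_i(v):=\inf_{0<s<1}\{vL_i(s)+e(s)\},$$
$$w_i(\tau):=V_i(x_i(\tau))L_i(\tau)+e(\tau)-K_i\big(V_i(x_i(\tau))\big),\qquad J_i(a,b):=\int_a^bV_i(x_i)\,dL_i .$$

**Lemma 6.1 (Slack identity).** *The function $e$ extends continuously to $[0,1]$, with $e(1)=0$. For almost every $\xi$, agent $i$ with valuation $V_i(\xi)$ exerts effort $e(s_i(\xi))$. For all but countably many $\xi$, $K_i'(V_i(\xi))=L_i(s_i(\xi))$. Moreover, $w_i\ge0$, $w_i$ vanishes wherever $i$ is active, and*
$$w_i(b)-w_i(a)=e(b)-e(a)+J_i(a,b).\tag{2}$$
*In particular, if $j$ is active at $a$ and $i$ is active at $b>a$, then*
$$J_i(a,b)\le e(a)-e(b)\le J_j(a,b).\tag{3}$$

*Proof.* An agent with valuation $v$ minimizes the cost $v\Pr[\text{rejection}]+\text{effort}$. For $\varepsilon>0$, the effort $e(s)+\varepsilon$ outranks every agent with position beyond $s$, so its cost is at most $vL_i(s)+e(s)+\varepsilon$. The equilibrium cost is the conditional expectation of $v_iL_i(\tau_i)+e(\tau_i)$ given $v_i$, where $\tau_i$ is the agent's position. Hence $\tau_i$ almost surely attains $K_i(v_i)$.

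Every interval of positions is occupied with positive probability. If $e$ jumped at $s$, positions just below $s$ would be optimal for no agent and no $v\le\bar v$. So $e$ is continuous. It is bounded by $\bar v$, and thus extends to $[0,1]$. Zero effort costs at most $v$, and $L_i(1)=1$, so the optimality of positions near $1$ forces $e(1)=0$.

Suppose $s$ is optimal for $v$ and $s'$ is optimal for $v'>v$. Adding the two optimality inequalities gives $L_i(s')\le L_i(s)$, and the first of them then gives $e(s')\ge e(s)$. So the optimal pair $(L_i,e)$ is monotone in the valuation, and unique outside a countable set of valuations.

Write $v_i=V_i(\xi)$ with $\xi$ uniform. Then $L_i(\tau_i)$ and $L_i(s_i(\xi))$ are nondecreasing functions of $\xi$ with the same law, so they agree almost everywhere. In the same way, $e(\tau_i)=e(s_i(\xi))$ almost everywhere. Thus $s_i(\xi)$ is optimal for $V_i(\xi)$ for almost every $\xi$. These points are dense in the active set of $i$, so $w_i$ vanishes on that set by continuity. The inequality $w_i\ge0$ holds by definition.

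The function $K_i$ is concave and Lipschitz, and $i$ is active at $s_i(\xi)$ for every $\xi>0$. Hence $L_i(s_i(\xi))$ is a supergradient of $K_i$ at $V_i(\xi)$, which proves the derivative formula. It follows that $dK_i(V_i(x_i))=L_i\,dV_i(x_i)$, and integration by parts gives (2). Finally, (3) follows from (2) and the signs of $w_i$ and $w_j$. ∎

Some agent is active at each point. So (3), applied on $[\tau,1]$ and on $[0,\tau]$, gives
$$e(\tau)\le\bar v\max_i(1-L_i(\tau)),\qquad e(0)-e(\tau)\le\bar v\max_iL_i(\tau).\tag{4}$$

### 6.2 Existence and symmetry

*Existence.* Restrict efforts to a finite grid in $[0,\bar v+1]$. A Bayesian game with independent types, finite action sets and bounded payoffs has an equilibrium [13]. By the monotonicity argument above, efforts and selection probabilities are nondecreasing functions of the valuation. As the mesh tends to zero, Helly's theorem gives a subsequence along which they converge pointwise, to $a_i(v)$ and $Q_i(v)$ respectively.

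Let $P_i(a)$ be the selection probability of effort $a$ against the limit policies. For $a\le\bar v$ and small $\varepsilon$, a grid effort in $[a+\varepsilon,a+2\varepsilon]$ is selected with probability at least $P_i(a)-o(1)$. Efforts above $\bar v$ are dominated. Hence
$$vQ_i(v)-a_i(v)\ge\sup_a\{vP_i(a)-a\}.$$
In particular, $Q_i(v)\ge P_i(a_i(v))$ for $v>0$. The expectations of each side sum to $k$ over all agents, so equality holds almost everywhere. The displayed inequality now says that the limit policies form an NE.

*Symmetry.* Let $i$ and $j$ belong to one group, with common function $V$. Let $(a,b)$ be a maximal interval on which $x_i>x_j$. At its endpoints, $x_i=x_j$ and hence $L_i=L_j$. Agent $i$ is active at $a$ and agent $j$ is active at $b$. So $\Gamma(\xi):=K_i(V(\xi))-K_j(V(\xi))$ satisfies
$$\Gamma(x_i(a))=w_j(a)\ge0,\qquad \Gamma(x_i(b))=-w_i(b)\le0.$$

For $x_i(a)<\xi<x_i(b)$, we have $s_i(\xi)<s_j(\xi)$ and $x_j(s_i(\xi))\le\xi\le x_i(s_j(\xi))$. Therefore $L_i(s_i(\xi))\le L_j(s_j(\xi))$. Since $V$ is decreasing, $\Gamma$ is nondecreasing on this range, and so it vanishes there. The efforts $K_i-vK_i'$ and $K_j-vK_j'$ thus agree almost everywhere on this range.

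The same holds with $i$ and $j$ exchanged. For all but countably many remaining $\xi$, we have $s_i(\xi)=s_j(\xi)$. This proves part (a). From now on, all the functions above are indexed by groups.

### 6.3 Comparison and uniqueness

Let $m=2$. Let $x$ and $\tilde x$ be ranking curves of any NEs for $(V_1,V_2)$ and $(\tilde V_1,\tilde V_2)$ as in part (c). Suppose that $\tilde x_2<x_2$ on a maximal interval $(a,b)$. The two curves agree at $a$ and at $b$.

The rejection probability $L_\ell$ is a polynomial in the point of the curve, the same in both contests. For $y\in\{x,\tilde x\}$, write
$$J_\ell[y]:=\int_a^bV_\ell(y_\ell)\,dL_\ell(y).$$

On $x$, group 2 is active at $a$ and group 1 is active at $b$. So (3) gives $J_1[x]\le J_2[x]$. On $\tilde x$ the roles are reversed. Then (3), together with $V_2\le\tilde V_2$ and $\tilde V_1\le V_1$, gives $J_2[\tilde x]\le J_1[\tilde x]$.

Integrating by parts,
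$$J_\ell[y]=\big[V_\ell(y_\ell)L_\ell(y)\big]_a^b+\int_a^bL_\ell(y)\,d\big(-V_\ell(y_\ell)\big),$$
and the boundary term is the same for both curves. The interval $(x_1(a),x_1(b))$ is nonempty. The curve $x$ reaches each first coordinate $\xi$ in this interval later than $\tilde x$ does, and hence with a strictly larger second coordinate.

For $0<\xi<1$, the function $L_1(\xi,\cdot)$ is strictly increasing. Indeed, its derivative is $|G_2|$ times the probability that exactly $k-1$ of the remaining $n-2$ agents are ahead, which is positive in the open square. Thus $J_1[x]>J_1[\tilde x]$. In the same way, $J_2[x]<J_2[\tilde x]$. Altogether,
$$J_1[x]\le J_2[x]<J_2[\tilde x]\le J_1[\tilde x]<J_1[x],$$
a contradiction.

Hence $\tilde x_2\ge x_2$ and $\tilde x_1\le x_1$. Couple the two contests by giving each agent the same quantile $\xi$ and the positions $s_\ell(\xi)$ and $\tilde s_\ell(\xi)$. Positions weakly decrease in $G_2$ and weakly increase in $G_1$. This proves part (c).

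Taking $\tilde V_\ell=V_\ell$ shows that all NEs have the same ranking curve. By (2), this curve determines $w_1-w_2$ up to a constant. The two active sets are closed, nonempty and cover $[0,1]$, so they meet. At a common point $w_1=w_2=0$, which fixes the constant. Since $\min(w_1,w_2)=0$ everywhere, $w_1=(w_1-w_2)_+$ is determined. Now (2) and $e(1)=0$ determine $e$, and hence the policies. This proves part (b). ∎

## 7 Proof of Theorem 4.2: the cutoff

We suppress the dependence of the equilibrium on $n$. The letters $C$ and $\gamma$ denote positive constants that depend on neither $n$ nor the equilibrium. We use two standard facts about a sum $X$ of independent Bernoulli variables with mean $\mu$ and variance $\varsigma^2$; see [18].

- **(F1)** The law of $X$ is log-concave with interval support, and each of its modes is within $1$ of $\mu$ (Darroch [6]).
- **(F2)** If $\varsigma>0$, then $\sup_\nu|\varsigma\Pr[X=\nu]-\Phi'((\nu-\mu)/\varsigma)|\le C/\varsigma$, with $C$ universal.

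Let $N(\tau)$ count the agents with position at most $\tau$, and let $L(\tau):=\Pr[N(\tau)\ge k]$. Let $h_\ell(\tau)$ be the probability that exactly $k-1$ rivals of a given member of $G_\ell$ have such a position. Then
$$L_\ell=L-x_\ell h_\ell,\qquad x_\ell h_\ell\le\Pr[N=k].\tag{5}$$
Since $\mathbb EN(\tau)=n\tau$, Hoeffding's inequality gives, for $r\ge0$,
$$L_\ell(c-r),\quad 1-L_\ell(c+r),\quad \Pr[N(c\pm r)=k]\ \le\ \exp(-2nr^2).\tag{6}$$

### 7.1 The ranking curve near the cutoff

Let $g$ be the centered normal density with variance $\sigma^2$.

**Lemma 7.1 (Scaling limit).** *At $\tau=c+z/\sqrt n$, locally uniformly in $z$,*
$$\sqrt n\,(x_\ell(\tau)-x_\ell^*)\to\beta_\ell z,\qquad L_\ell(\tau)\to\Phi(z/\sigma),\qquad \sqrt n\,h_\ell(\tau)\to g(z).$$

*Proof.* **A variational inequality.** Fix a piecewise linear curve $\hat x$ on $[0,1]$, independent of $n$, that equals $x^*+\beta(\tau-c)$ near $c$. Put $y:=x-\hat x$. Then $y(0)=y(1)=0$ and $\sum_\ell\alpha_\ell y_\ell=0$. Since $w_\ell\,dx_\ell=0$, integration by parts gives
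$$\int_0^1 y_\ell\,dw_\ell=\int_0^1 w_\ell\,d\hat x_\ell\ge0.$$
Substitute (2) and sum with weights $\alpha_\ell$. The terms in $de$ cancel, so $\sum_\ell\alpha_\ell\int y_\ell V_\ell(x_\ell)\,dL_\ell\ge0$. By (5) and another integration by parts,
$$\sum_\ell\alpha_\ell\int y_\ell\,\big(t-V_\ell(x_\ell)\big)\,dL_\ell\ \le\ t\sum_\ell\alpha_\ell\int y_\ell\,dL_\ell\ =\ t\sum_\ell\alpha_\ell\int x_\ell h_\ell\,y_\ell'\,d\tau.\tag{7}$$

**Tightness.** The quotient $(t-V_\ell(\xi))/(\xi-x_\ell^*)$ extends to a continuous positive function on $[0,1]$, with value $1/f_\ell$ at $x_\ell^*$. Also $x_\ell-x_\ell^*=y_\ell+O(|\tau-c|)$. Hence
$$y_\ell\,(t-V_\ell(x_\ell))\ge\gamma y_\ell^2-C(\tau-c)^2,\qquad y_\ell(c)^2\le2y_\ell(\tau)^2+C(\tau-c)^2.$$
The measure $dL_\ell$ has mass one, and $\int(\tau-c)^2dL_\ell=O(1/n)$ by (6). So (5) and (7) give
$$\max_\ell y_\ell(c)^2\le \frac Cn+C\int_0^1\Pr[N(\tau)=k]\,d\tau.\tag{8}$$
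By (6), the right side tends to zero. Thus $x(c)\to x^*$, and for large $n$ all coordinates of $x$ are bounded away from $0$ and $1$ on a fixed neighborhood of $c$. The limits of $L_\ell$ and $\sqrt n\,h_\ell$ now follow from the central limit theorem and (F2).

We can also sharpen (6) to
$$\Pr[N(\tau)=k]\le Cn^{-1/2}\exp(-\gamma n(\tau-c)^2).\tag{9}$$
Outside the fixed neighborhood, this follows from (6). Inside it, split the agents into two sets, each containing at least a third of $G_1$. If $N(\tau)=k$, then one of the two counts deviates from its mean by at least $n|\tau-c|/2$, and the other takes a value determined by the first. Hoeffding's inequality, independence and (F2) give (9). Substituting (9) in (8) yields $y(c)=O(n^{-1/2})$.

**Identifying the limit.** The functions $z\mapsto\sqrt n\,y_\ell(c+z/\sqrt n)$ are uniformly Lipschitz and bounded at $0$. Pass to a subsequence along which they converge locally uniformly to functions $u_\ell$. Their derivatives then converge weak-$*$ in $L^\infty$.

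Multiply (7) by $n$ and let $n\to\infty$. On the left, the rescaled integrand is at most $C(1+z^2)$ in absolute value, and (6) controls the tails. On the right, $\sqrt n\,x_\ell h_\ell\to x_\ell^*g$ in $L^1(dz)$, by (5) and (9). We obtain
$$\sum_\ell\frac{\alpha_\ell}{f_\ell}\int u_\ell\,(u_\ell+\beta_\ell z)\,g\,dz\le t\sum_\ell\alpha_\ell x_\ell^*\int u_\ell'\,g\,dz.$$
Now use $\int zu_\ell g=\sigma^2\int u_\ell'g$, the definition of $\beta_\ell$, and $\sum_\ell\alpha_\ell u_\ell'=0$. The inequality becomes
$$\sum_\ell\frac{\alpha_\ell}{f_\ell}\int u_\ell^2\,g\,dz\le-t\sum_\ell\alpha_\ell(\theta-x_\ell^*)_+\int u_\ell'\,g\,dz.$$
If $x_\ell^*<\theta$, then $\hat x_\ell$ is constant near $c$, so $u_\ell$ is nondecreasing. The right side is therefore nonpositive, and every $u_\ell$ is zero. This holds for every subsequential limit, which proves the lemma. ∎

### 7.2 Proof of parts (a) and (b)

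Choose $j$ with $\beta_j>0$. By Lemma 7.1, the active points of $j$ become dense on the scale $z=\sqrt n(\tau-c)$. Between two of them, (3) gives $e(a)-e(b)=J_j(a,b)$. Since $e$ is monotone, it follows that
$$e(c+z/\sqrt n)-e(c+z'/\sqrt n)\to t\big(\Phi(z'/\sigma)-\Phi(z/\sigma)\big).$$
Together with (4), this gives $e(c+z/\sqrt n)\to t\Phi(-z/\sigma)$ and $e(0)\to t$.

The valuation $t+\zeta/\sqrt n$ in $G_\ell$ has quantile $x_\ell^*-(f_\ell\zeta+o(1))/\sqrt n$. By Lemma 7.1, its rescaled position tends to $-f_\ell\zeta/\beta_\ell$ if $\beta_\ell>0$. If $\beta_\ell=0$, it tends to $-\infty$ for $\zeta>0$ and to $+\infty$ for $\zeta<0$. This proves part (a).

The agent of rank $k$ belongs to $G_\ell$ with probability $\alpha_\ell n\int h_\ell\,dx_\ell$. By Lemma 7.1, the lower limit of this probability is at least $\alpha_\ell\beta_\ell$. Both the probabilities and these lower bounds sum to one, which proves part (b). ∎

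### 7.3 Rejection probabilities away from the cutoff

At a regular point $x=x(\tau)$, the definition of $\lambda=\lambda(x)$ gives
$$c-\tau=(\lambda-1)\sum_\ell\alpha_\ell\frac{x_\ell(1-x_\ell)}{D_\ell}.\tag{10}$$
The next lemma holds for any sequence of curves, whether or not they come from equilibria.

**Lemma 7.2 (Tilting).** *Suppose that $x(\tau_n)$ converges to a regular point, and that $\eta_n:=|\tau_n-c|$ satisfies $\sqrt n\,\eta_n\to\infty$. Let $\tau_n'$ lie on the same side of $c$, with $|\tau_n'-c|\ge(1+\varepsilon)\eta_n$ for a fixed $\varepsilon>0$. Then, for $\ell\ne j$,*
$$\frac{L_\ell(\tau_n)-L_\ell(\tau_n')}{L_j(\tau_n)-L_j(\tau_n')}=\frac{D_j(x(\tau_n))}{D_\ell(x(\tau_n))}+o(\eta_n).$$

*Proof.* Replacing $x(\tau)$ by $1-x(1-\tau)$ and $c$ by $1-c$ exchanges selection and rejection. It replaces $\lambda$ by $1/\lambda$ and leaves $D_j/D_\ell$ unchanged. So we may assume $\tau_n<c$. Write $\lambda=\lambda(x(\tau_n))$. By (10), $\lambda-1=\Theta(\eta_n)$.

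Remove one member of $G_\ell$ and one of $G_j$. Let $q_\nu(\tau)$ be the probability that exactly $\nu$ of the remaining agents have position at most $\tau$, and let $T:=\sum_{\nu\ge k}q_\nu$. Then
$$L_j=T+x_\ell q_{k-1},\qquad L_\ell-L_j=(x_j-x_\ell)q_{k-1}.\tag{11}$$

Suppose $q_{\nu-1},q_\nu>0$, and let $R:=q_{\nu-1}/q_\nu$. Replacing each success probability $\xi$ by $\pi(\xi,R)$ multiplies $q_r$ by a constant times $R^r$. This makes $\nu$ a mode. By (F1), the new mean is within $1$ of $\nu$. We use this observation twice.

**The terms at $\tau_n$.** Let $\nu=k+i$ with $0\le i\le\sqrt n$. Regularity ensures that $q_{\nu-1},q_\nu>0$ for large $n$. The observation gives
$$\sum_{r=1}^m\alpha_r\pi(x_r,R)=c+O((i+1)/n).$$
The left side increases with $R$, and its derivative is bounded below near $\lambda$. Hence $R=\lambda(1+O((i+1)/n))$.

Choose integers $H_n=o(\sqrt n)$ with $H_n\eta_n\to\infty$. Multiplying consecutive ratios gives $q_{k+i}/q_{k-1}=(1+o(1))\lambda^{-i-1}$, uniformly for $0\le i<H_n$. By log-concavity,
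$$q_{k+i}/q_{k-1}\le(q_k/q_{k-1})^{i+1}\le(1-\gamma\eta_n)^{i+1}\qquad\text{for all }i\ge0.$$
So the terms with $i\ge H_n$ sum to $o(1/\eta_n)$. Therefore $T/q_{k-1}=(1+o(1))/(\lambda-1)$, and by (11),
$$q_{k-1}(\tau_n)/L_j(\tau_n)=(1+o(1))(\lambda-1)/D_\ell.\tag{12}$$

**The terms at $\tau_n'$ are negligible.** Let $\tau\le\tau_n$ and $\nu\ge k-1$. Let $q^{(i)}$ be the law of the count at $\tau$ after one more agent $i$ is removed. Its mean is at most $n\tau_n<k-2$. So if $q^{(i)}_\nu>0$, then also $q^{(i)}_{\nu-1}>0$. Since $\pi(\xi,R)\le\max(1,R)\xi$, the observation applied to $q^{(i)}$ gives, for large $n$,
$$q^{(i)}_\nu\le\frac{n\tau_n}{k-2}\,q^{(i)}_{\nu-1}\le(1-\eta_n)\,q^{(i)}_{\nu-1}.$$
As $q_\nu$ is a convex combination of $q^{(i)}_\nu$ and $q^{(i)}_{\nu-1}$, we also have $q_\nu\le q^{(i)}_{\nu-1}$. Summing over the $n-2$ remaining agents, for almost every $\tau\le\tau_n$,
$$\frac{dq_\nu}{d\tau}=\sum_ix_i'\,\big(q^{(i)}_{\nu-1}-q^{(i)}_\nu\big)\ge\tfrac12n\eta_n\,q_\nu.$$
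Thus $q_\nu(\tau_n')\le\exp(-\varepsilon n\eta_n^2/2)\,q_\nu(\tau_n)$ for all $\nu\ge k-1$, and the exponential factor tends to zero.

By (11) and (12), the ratio in the lemma equals $1+(x_j-x_\ell+o(1))(\lambda-1)/D_\ell$. This is $D_j/D_\ell+o(\eta_n)$. ∎

In an NE, suppose also that $\ell$ is active at $\tau_n$ and $j$ is active at $\tau_n'$. Then (3), the monotonicity of $V_\ell$ and $V_j$, and Lemma 7.2 give
$$V_\ell(x_\ell(\tau_n))\Big(\frac{D_j}{D_\ell}+o(\eta_n)\Big)\le V_j(x_j(\tau_n'))\qquad\text{if }\tau_n<c.\tag{13}$$
The reverse inequality holds if $\tau_n>c$.

### 7.4 Proof of part (c)

Let $x_\ell^*<\theta$. We claim that, for some $\delta>0$ and all large $n$, group $\ell$ is inactive on $[c-2\delta,c+2\delta]$ in every NE. Otherwise it is active at points $\tau_n\to c$ along some sequence of NEs. After passing to a subsequence, one of two cases holds.

**Case 1: $\sqrt n(\tau_n-c)\to z\in\mathbb R$.** Fix $z'<-|z|$ and a group $j$ with $\beta_j>0$. Choose active points $a_n$ of $j$ with $\sqrt n(a_n-c)\to z'$. By (5), every group $i$ satisfies
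$$J_i(a_n,\tau_n)-t\,[L]_{a_n}^{\tau_n}=-t\,[x_ih_i]_{a_n}^{\tau_n}-\int_{a_n}^{\tau_n}(t-V_i(x_i))\,dL_i.$$
By Lemma 7.1, $\sqrt n$ times the right side tends to
$$-tx_i^*\big(g(z)-g(z')\big)-\frac{\beta_i}{f_i}\int_{z'}^zs\,g(s)\,ds=-t\min(x_i^*,\theta)\big(g(z)-g(z')\big).$$
Hence $\sqrt n\,(J_\ell-J_j)\to t(\theta-x_\ell^*)(g(z)-g(z'))>0$. This contradicts (3).

**Case 2: $\sqrt n\,\eta_n\to\infty$,** where $\tau_n=c+\chi\eta_n$ for a fixed sign $\chi=\pm1$. Put
$$Y_j:=\chi\,(x_j(\tau_n)-x_j^*)/\eta_n.$$
Then $\sum_j\alpha_jY_j=1$. By Lemma 7.1, $x(c)-x^*=o(\eta_n)$, so the $Y_j$ are bounded and $Y_j\ge-o(1)$.

Fix $\varepsilon>0$ and $j\ne\ell$, and let $\tau_n':=s_j(x_j(\tau_n)+\chi\varepsilon\eta_n)$. Group $j$ is active at $\tau_n'$, which is farther from $c$ than $\tau_n$ by at least $\alpha_j\varepsilon\eta_n$. By (10),
$$D_j/D_\ell=1-\chi(x_j^*-x_\ell^*)\eta_n/\sigma^2+o(\eta_n).$$
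Expand (13), or its reverse if $\chi=1$, to first order in $\eta_n$. For either sign, we get
$$\frac{Y_j+\varepsilon}{f_j}\ge\frac{Y_\ell}{f_\ell}+\frac{t(x_j^*-x_\ell^*)}{\sigma^2}-o(1).$$
Since $Y_j,Y_\ell\ge-o(1)$, it follows that $Y_j+\varepsilon\ge tf_j(x_j^*-x_\ell^*)_+/\sigma^2-o(1)$. This also holds for $j=\ell$. Summing with weights $\alpha_j$, and letting $n\to\infty$ and then $\varepsilon\to0$, gives
$$\sum_j\alpha_jtf_j(x_j^*-x_\ell^*)_+\le\sigma^2.$$
This contradicts (1), because $x_\ell^*<\theta$. The claim follows.

So almost surely no member of $G_\ell$ has a position in $[c-2\delta,c+2\delta]$. By Hoeffding's inequality, except with exponentially small probability, $N(c-2\delta)<k-\delta n$ and $N(c+2\delta)>k+\delta n$. On this event, every agent whose rank is within $\delta n$ of $k$ has a position in that interval. The statement about efforts follows from (4) and (6). ∎

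## 8 Proof of Theorem 4.3: the limiting ranking

Ranking curves are uniformly Lipschitz. It therefore suffices to show that every subsequential limit has properties 1 and 2, and that at most one curve has them. Write $x^n$ for the ranking curves and $x$ for a subsequential limit. Lemma 7.1 gives $x(c)=x^*$.

**The index rule at regular points.** Suppose that $\tau\in(0,c)$, that $x(\tau)$ is regular, and that $\ell$ is active at $\tau$. Then $\ell$ is active for $x^n$ at some points $\tau_n\to\tau$. Let $j\ne\ell$ and $0<\varepsilon<x_j(\tau)$. Let $\tau_n'$ be the first point at which $x_j^n$ reaches $x_j^n(\tau_n)-\varepsilon$. Then $j$ is active at $\tau_n'$, and $\tau_n'\le\tau_n-\alpha_j\varepsilon$. In the limit, (13) gives
$$V_\ell(x_\ell(\tau))\,D_j/D_\ell\le V_j(x_j(\tau)-\varepsilon).$$
Letting $\varepsilon\to0$ yields $I_\ell\le I_j$.

**Regularity.** Suppose that $x(\tau)$ is not regular for some $\tau\in(0,c)$, and let $\tau_0$ be the largest such point. Since $x\le x^*$ on $[0,c]$, the groups with $x_\ell(\tau_0)>0$ have total weight at most $c$.

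The function $\lambda(x(\tau))$ is strictly decreasing on $(\tau_0,c]$. It tends to infinity as $\tau\downarrow\tau_0$, because $\sum_\ell\alpha_\ell\pi(x_\ell(\tau_0),\lambda)<c$ for every finite $\lambda$. Choose $j$ with $x_j(\tau_0)>0$. Then $I_j\to0$ as $\tau\downarrow\tau_0$.

Let $S$ be the set of groups with $x_\ell(\tau)>0$ for all $\tau>\tau_0$. Regularity just above $\tau_0$ gives $\sum_{\ell\in S}\alpha_\ell>c$. We show that $\pi_\ell:=\pi(x_\ell,\lambda)$ tends to $1$ for each $\ell\in S$. This contradicts $\sum_\ell\alpha_\ell\pi_\ell=c$.

If $x_\ell(\tau_0)>0$, this is immediate. Otherwise, the active points of $\ell$ accumulate at $\tau_0$ from the right. At those points,
$$t(1-\pi_\ell)\le t/D_\ell\le I_\ell\le I_j\to0.$$
For any other $\tau$ near $\tau_0$, let $\tau^+$ be the next active point of $\ell$. Then $x_\ell(\tau)=x_\ell(\tau^+)$, and $\lambda$ is larger at $\tau$. So $\pi_\ell(\tau)\ge\pi_\ell(\tau^+)\to1$, as required. Thus $x$ has properties 1 and 2.

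**Uniqueness.** Along any curve with these properties, $\lambda$ increases strictly and continuously as $\tau$ decreases from $c$ to $0$. It starts at $1$, and it tends to infinity because $\lambda\ge c/\tau$. Parametrize the curve by $u=\log\lambda\in[0,\infty)$.

Each $x_\ell$ is nonincreasing in $u$. It is also locally Lipschitz, since $\sum_\ell\alpha_\ell\pi_\ell=c$ and $\partial_\xi\pi(\xi,\lambda)\ge1/\lambda$. Hence, almost everywhere,
$$\frac{d\pi_\ell}{du}\le\pi_\ell(1-\pi_\ell),\qquad\text{with equality where $\ell$ is inactive.}\tag{14}$$

Let $x$ and $\tilde x$ be two such curves. Since both weighted sums equal $c$, we may define
$$\Delta(u):=\sum_\ell\alpha_\ell(\tilde\pi_\ell-\pi_\ell)_+=\sum_\ell\alpha_\ell(\pi_\ell-\tilde\pi_\ell)_+ .$$
Let $\mu(u):=\min\{I_j:x_j>0\}$, and define $\tilde\mu$ likewise. At a given $u>0$, we may assume by symmetry that $\mu\le\tilde\mu$.

If $\pi_\ell<\tilde\pi_\ell$, then $x_\ell<\tilde x_\ell$. For fixed $\lambda\ge1$, the index is strictly decreasing in $x_\ell$. So $I_\ell>\tilde I_\ell\ge\tilde\mu\ge\mu$, and by property 2, group $\ell$ is inactive on $x$. By (14), for almost every $u$,
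$$\Delta'(u)\le\sum_{\ell:\,\pi_\ell<\tilde\pi_\ell}\alpha_\ell\big(\tilde\pi_\ell(1-\tilde\pi_\ell)-\pi_\ell(1-\pi_\ell)\big)\le\Delta(u).$$
As $\Delta(0)=0$, Gronwall's inequality gives $\Delta\equiv0$. The two curves coincide. ∎

## 9 Conclusion, limitations, and future work

The two-group contest has one exact equilibrium at every size. The threshold policy of [4] correctly predicts each group's limiting selection rate. However, known group sizes change the order of the list by an amount that does not vanish as $n$ grows. A group-blind rule can then leave a group that wins many spots with no members near the cutoff.

Our results assume zero initial abilities, exactly known group sizes and noiseless measurement of effort. Among the order $\sqrt n$ ranks nearest the cutoff, efforts differ by constants. At a linear distance from the cutoff, the order rests on exponentially small differences in effort, so we expect that part of the ranking to be sensitive to noise. We prove uniqueness at finite $n$ only for two groups, while the limit theorems cover every equilibrium with any number of groups. Extending the results to private initial abilities remains open.
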